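# COMPOSITIONAL TRAINING FOR DEEP AUC MAXIMIZATION WITHOUT A LIPSCHITZ HESSIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compositional training for deep AUC maximization evaluates an AUC loss after one gradient step, of size $\alpha$, on a standard loss. Yuan et al. (2022) proved that $O(\epsilon^{-4})$ samples suffice to find an $\epsilon$-stationary point of this objective. Their theorem and its successors require a Lipschitz Hessian of the standard loss, together with samples of that Hessian. We determine the complexity when both requirements are removed and the loss is only $C$-smooth, so that the objective need not be differentiable. For $\alpha\le 1/C$, the Hessian-free method used in practice still attains $O(\epsilon^{-4})$. For arbitrary $\alpha$ and $\delta\le\epsilon$, a new Hessian-free method finds a $(\delta,\epsilon)$-Goldstein stationary point with $O(\delta^{2\nu-3}\epsilon^{-3})$ samples in any dimension. Here $\nu\in[0,1]$ measures the continuity of the gradient noise, and $\nu=0$ imposes no extra condition. We prove a matching lower bound for every fixed $\alpha>1/C$ and polynomially related $\delta,\epsilon$. For a $\gamma$-Hölder Hessian and $\alpha>1/C$, it follows that the optimal exponent for the ordinary gradient norm is $3+(3-2\nu)/\gamma$. The original rate is the case $\nu=\gamma=1$.

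## 1 INTRODUCTION

Deep AUC maximization (DAM) trains a network on a surrogate for the area under the ROC curve. To learn features and classifier together, Yuan et al. (2022) introduced the objective
$$F(w)=L_{\rm AUC}\big(w-\alpha\nabla L_{\rm AVG}(w)\big),$$
where $L_{\rm AVG}$ is a standard loss such as cross-entropy. They showed that their algorithm PDSCA achieves $\mathbb E\|\nabla F\|^2=O(1/\sqrt T)$ after $T$ iterations.

This is the rate of SGD, but it rests on two conditions that SGD does not need. The Hessian $\nabla^2L_{\rm AVG}$ must be Lipschitz, and it must have unbiased samples of bounded variance. Both conditions are fragile. For a single ReLU $\max(w-x,0)$ with $x$ uniform on $[0,1]$, the expected loss has a Lipschitz derivative. Its second derivative jumps, however, and sampled second derivatives vanish almost surely. Moreover, the experiments of Yuan et al. discard the Hessian, so their theorem does not cover the method they run. This raises a question:

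*What is the complexity of compositional training under first-order conditions alone?*

The answer changes sharply at $\alpha=1/C$, where $C$ is the smoothness constant of $L_{\rm AVG}$. Our contributions are the following.

- For $\alpha\le1/C$, both conditions can be deleted at no cost. PDSCA without its Hessian factor needs $O(\epsilon^{-4})$ samples. A variance-reduced version needs $O(\epsilon^{-3})$ when individual samples are smooth.
- For every $\alpha$, we obtain Goldstein stationarity with $O(\delta^{2\nu-3}\epsilon^{-3})$ samples and no Hessians. This implies the original rate under the original assumptions. With exact gradients, a deterministic version needs $O(\delta^{-1}\epsilon^{-2})$ evaluations.
- For $\alpha>1/C$, the stochastic bound is optimal among all randomized algorithms. In particular, no polynomial rate for the ordinary gradient norm survives once Hessian continuity is dropped.

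## 2 RELATED WORK

**Compositional Min-Max Optimization.** Gao et al. (2021) and Yuan et al. (2022) obtain $O(\epsilon^{-4})$ under strong concavity. Liu et al. (2023) reach $\widetilde O(\epsilon^{-3})$ by variance reduction. Deng et al. (2024) and Zhang et al. (2026) treat merely concave problems. These analyses assume a Lipschitz inner Jacobian, which here means a Lipschitz Hessian. Hu et al. (2023) allow nonsmooth inner functions but require weak convexity, which the coordinates of $\nabla L_{\rm AVG}$ need not have.

**Hessian-free Methods.** Dropping the Hessian goes back to first-order MAML (Finn et al., 2017). Fallah et al. (2020) replace it by a finite difference and control the error through a Lipschitz Hessian. We also use a finite difference, but in our setting it need not approximate the Hessian-vector product at the query point. Mishchenko et al. (2023) avoid Hessian smoothness for a different objective, built from Moreau envelopes. Difference quotients also underlie first-order bilevel methods (Kwon et al., 2023). The $\epsilon^{-6}$ bilevel lower bound of Gu et al. (2026) is analogous to our case $\nu=0$, $\gamma=1$.

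**Nonsmooth Nonconvex Optimization.** Zhang et al. (2020) gave dimension-free rates for Goldstein stationarity. Cutkosky et al. (2023) obtained $O(\delta^{-1}\epsilon^{-3})$ from unbiased gradients of the objective, and our inner loop is their online-to-nonconvex conversion. Unbiased gradients of $F$ are unavailable here, and gradient-free compositional methods pay a polynomial in the dimension (Liu et al., 2024). For general Lipschitz functions, deterministic dimension-free rates are impossible (Jordan et al., 2023).

Our lower bound uses the hidden directions and Bernoulli masking of Carmon et al. (2020) and Arjevani et al. (2023). Rescaling their chain, as Cutkosky et al. do, gives a Lipschitz constant of order $\sqrt{\epsilon/\delta}$. The range $\delta\ll\epsilon$ therefore needs a different construction.

## 3 COMPOSITIONAL TRAINING UNDER FIRST-ORDER CONDITIONS

**Notations.** We absorb the auxiliary scalars of the AUC loss into $w$. Norms are Euclidean or operator norms, and $\Pi$ denotes projection. The min-max objective of Yuan et al. is $F=g\circ h$, where
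$$h(w)=w-\alpha\nabla L_{\rm AVG}(w),\qquad g(u)=\max_{\theta\in\Omega}\Big\{g_1(u)+\theta g_2(u)-\frac\lambda2\theta^2\Big\},\qquad\lambda>0. \tag{1}$$
Sampled versions are written $h(w;\xi)$ and $g_i(u;\zeta)$. Put
$$\Xi=(\nabla g_1,\nabla g_2,g_2),\qquad \mathcal V(m^{(1)},m^{(2)},m^{(3)})=m^{(1)}+\Pi_\Omega[m^{(3)}/\lambda]\,m^{(2)},$$
so that $\nabla g=\mathcal V\circ\Xi$.

**Stationarity.** Let $\partial F$ be the Clarke subdifferential. For $\delta\ge0$, define
$$\partial_\delta F(w)=\operatorname{conv}\bigcup_{\|x-w\|\le\delta}\partial F(x),\qquad \|\nabla F(w)\|_\delta=\operatorname{dist}(0,\partial_\delta F(w)).$$
If $F$ is continuously differentiable, $\|\nabla F(w)\|_0$ is the usual gradient norm.

**Noise exponent.** The inner noise has exponent $\nu\in[0,1]$ if
$$\mathbb E\big\|h(w;\xi)-h(w';\xi)-h(w)+h(w')\big\|^2\le4\sigma^2\|w-w'\|^{2\nu}. \tag{2}$$
Variance at most $\sigma^2$ already gives $\nu=0$. The ReLU example has $\nu=1/2$. The Hessian variance condition of Yuan et al. gives $\nu=1$, by integration along $[w,w']$ and Jensen's inequality.

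### 3.1 THE INNER STEP AS A GRADIENT FIELD

Both algorithms use the identity $h=\nabla\varphi$, where $\varphi(w)=\frac12\|w\|^2-\alpha L_{\rm AVG}(w)$.

When $\alpha C\le1$, the function $\varphi$ is convex. The Hessian-free update $w\leftarrow w-\eta\nabla g(h(w))$ is then lazy mirror descent, or dual averaging (Nesterov, 2009), on $g$. We analyze it through the movement of $h(w)$, which can be much smaller than that of $w$.

For larger $\alpha$, this update can increase $F$. The Jacobian of $h$ is still symmetric, and we exploit this through the surrogate
$$S_v(w)=\frac{\varphi(w)-\varphi(w-\rho v)}{\rho},\qquad \nabla S_v(w)=\frac{h(w)-h(w-\rho v)}{\rho}. \tag{3}$$
For $v\approx\nabla g(h(w))$, the vector $\nabla S_v(w)$ is close to an average of gradients of $F$ along a short segment. Averaging in this one direction makes $S_v$ smooth in every direction, so no dimension factor appears.

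### 3.2 STOCHASTIC OPTIMIZATION ALGORITHMS

Algorithm 1 is the non-adaptive PDSCA with its Hessian factor removed. Its dual step uses only the outer sample, and it outputs a random point between two iterates.

---
**Algorithm 1** First-order PDSCA

1. Choose $w_0$ and $\theta_0\in\Omega$. Set $\beta_0=1$, and $\beta_t=\beta$ for $t\ge1$.
2. For $t=0,\dots,T-1$, draw $\xi_t,\zeta_t$ and set
   - $u_t=(1-\beta_t)u_{t-1}+\beta_th(w_t;\xi_t)$,
   - $z_t=(1-\beta_t)z_{t-1}+\beta_t[\nabla g_1(u_t;\zeta_t)+\theta_t\nabla g_2(u_t;\zeta_t)]$,
   - $w_{t+1}=w_t-\eta z_t$,
   - $\theta_{t+1}=\Pi_\Omega[(1-\beta)\theta_t+\beta g_2(u_t;\zeta_t)/\lambda]$.
3. Return $\hat w=w_t-s\eta z_t$, with $t<T$ and $s\in[0,1]$ independent and uniform.

---

**Theorem 1.** *(Informal) If $\alpha C\le1$, Algorithm 1 achieves $\mathbb E\|\nabla F(\hat w)\|_0^2=O(T^{-1/2})$ under first-order conditions alone. With smooth samples, a variance-reduced version achieves $O(T^{-2/3})$.*

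**Remark:** This theorem also drops the Lipschitz condition on $g_1$. Its first rate is optimal. Indeed, $L_{\rm AVG}=g_2=0$ gives smooth minimization with bounded gradient variance, which requires $\Omega(\epsilon^{-4})$ samples (Arjevani et al., 2023).

Algorithm 2 handles every $\alpha$. In each episode it fixes $v$ and descends on $S_v$. Here $G$ bounds $\|\nabla g\|$, and $0/0=0$.

---
**Algorithm 2** Directional Surrogate Descent

1. Set $r=\delta/3$, $\rho=r/G$ and $D=r/M$.
2. For $k=0,\dots,K-1$:
   - Average $n$ samples of $h(w_k)$ to get $u$, then $n$ samples of $\Xi(u)$ to get $m$. Set $v_k=\Pi_{\|\cdot\|\le G}[\mathcal V(m)]$.
   - Set $x_0=w_k$ and $d_1=0$. For $i=1,\dots,M$, set $x_i=x_{i-1}+d_i$, draw $p_i$ uniformly on $[x_{i-1},x_i]$, draw $\xi_i$, and compute
$$q_i=\frac{h(p_i;\xi_i)-h(p_i-\rho v_k;\xi_i)}\rho,\qquad d_{i+1}=\Pi_{\|\cdot\|\le D}\Bigg[d_i-\frac{Dq_i}{\sqrt{\sum_{j\le i}\|q_j\|^2}}\Bigg].$$
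   - Set $w_{k+1}=x_M$ and $\bar q_k=M^{-1}\sum_iq_i$.
3. Return $\hat w=w_k$, with $k$ uniform among the $K/2$ indices of smallest $\|\bar q_k\|$.

---

**Theorem 2.** *(Informal) For any $\alpha$ and $\delta\le\epsilon$, Algorithm 2 achieves $\mathbb E\|\nabla F(\hat w)\|_\delta^2\le\epsilon^2$ with $O(\delta^{2\nu-3}\epsilon^{-3})$ samples.*

**Remark:** An episode may gain only about $\delta\epsilon$, while the surrogate has error of order $\delta$. The proof uses a potential in which this error is paid only once.

## 4 LOWER BOUNDS

**Theorem 3.** *(Informal) If $\alpha C>1$ and $\delta$ is polynomially related to $\epsilon$, every algorithm needs $\Omega(\delta^{2\nu-3}\epsilon^{-3})$ samples.*

The hard instance forces an algorithm to discover about $1/(\delta\epsilon)$ directions, one at a time. We place them on a tree. Moving along the direction of a node switches off its entire subtree, so few directions are active at any point. This keeps the Hessian bounded even when $\delta\ll\epsilon$.

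Theorems 2 and 3 also determine the exponent for the criterion of Yuan et al.

**Corollary 1.** *Suppose Assumptions 1 and 2 of Appendix A hold and $\nabla^2L_{\rm AVG}$ is $\gamma$-Hölder with a fixed positive constant, where $0<\gamma\le1$. Then $O(\epsilon^{-3-(3-2\nu)/\gamma})$ samples suffice for $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$. If $\alpha C>1$, no smaller exponent is possible, and without the Hölder condition no finite exponent is possible.*

## 5 CONCLUSIONS

Second-order conditions are unnecessary for compositional DAM up to $\alpha=1/C$. Beyond that threshold, our matching bounds quantify the cost of weakening them. We treated one inner step, did not cover Adam-style updates, and did not optimize the dependence on $\lambda$. The lower bounds concern the class defined by our assumptions, rather than a particular network architecture.

## A ASSUMPTIONS

Fix positive constants $\alpha,C,\lambda,\sigma,\Delta$, a constant $L\ge1$, and a compact interval $\Omega$. Implicit constants may depend on these, but never on the dimension, $\epsilon$, $\delta$ or $T$.

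**Assumption 1.**
- $\nabla L_{\rm AVG}$ is $C$-Lipschitz, and $\nabla g_1,\nabla g_2,g_2$ are $L$-Lipschitz.
- $F(w_0)-\inf F\le\Delta$.
- $h(w;\xi)$ and $\Xi(u;\zeta)$ are unbiased with variance at most $\sigma^2$. Samples are independent. Each is evaluated at no more than two points, chosen before it is drawn.

**Assumption 2.** $g_1$ is $L$-Lipschitz, and (2) holds.

Under Assumption 1, $h$ is $\ell$-Lipschitz with $\ell=1+\alpha C$. The maximizer $\theta^*(u)=\Pi_\Omega[g_2(u)/\lambda]$ is $(L/\lambda)$-Lipschitz. Hence $\nabla g=\nabla g_1+\theta^*\nabla g_2$ is Lipschitz with a constant $L_g=O(1)$, and
$$\|\mathcal V(m)-\nabla g(u)\|=O(\|m-\Xi(u)\|). \tag{4}$$
Assumption 2 adds $\|\nabla g\|\le G:=L(1+\max_{\theta\in\Omega}|\theta|)$.

By Rademacher's theorem, $h$ is differentiable almost everywhere. At each such point, $\nabla h$ is symmetric because $h=\nabla\varphi$, and $\nabla F=\nabla h\,\nabla g(h)\in\partial F$. By Fubini's theorem, for every fixed $z$ and almost every $w$,
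$$h(w)-h(w-z)=\int_0^1\nabla h(w-sz)z\,ds. \tag{5}$$
We also use two standard facts: $\partial_\delta F(w)$ is compact and convex, and $\|\nabla F(\cdot)\|_0$ is lower semicontinuous.

## B PROOF OF THEOREM 1

The variance-reduced version uses the estimator of Cutkosky & Orabona (2019). It replaces the updates of $u_t,z_t,\theta_t$ by
$$\begin{aligned}u_t&=h(w_t;\xi_t)+(1-\beta)\big(u_{t-1}-h(w_{t-1};\xi_t)\big),\\ m_t&=\Xi(u_t;\zeta_t)+(1-\beta)\big(m_{t-1}-\Xi(u_{t-1};\zeta_t)\big),\qquad z_t=\mathcal V(m_t).\end{aligned}\tag{6}$$
The initial values $u_0,m_0$ are averages of $\lceil T^{1/3}\rceil$ samples.

**Theorem 4.** *Suppose Assumption 1 holds and $\alpha C\le1$. Let $c>0$ be a sufficiently small constant.*

*(a) With $\beta=T^{-1/2}$ and $\eta=c\beta$, Algorithm 1 satisfies $\mathbb E\|\nabla F(\hat w)\|_0^2=O(T^{-1/2})$.*

*(b) Suppose also that each $h(\cdot;\xi)$ is a gradient step of size $\alpha$ on a $C$-smooth loss, and that $\mathbb E\|\Xi(u;\zeta)-\Xi(u';\zeta)\|^2=O(\|u-u'\|^2)$. With $\beta=T^{-2/3}$ and $\eta=c\sqrt\beta$, version (6) satisfies $\mathbb E\|\nabla F(\hat w)\|_0^2=O(T^{-2/3})$.*

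The proof needs two lemmas. The first replaces smoothness of $F$.

**Lemma 1.** *Suppose $\alpha C\le1$ and $\eta\le1/(2\ell L_g)$. For vectors $w,z$, put*
$$x_s=w-s\eta z,\qquad Q=\langle z,h(w)-h(x_1)\rangle/\eta,\qquad e=\|z-\nabla g(h(w))\|^2.$$
*Then*
$$\|h(x_s)-h(w)\|^2\le\ell\eta^2Q\quad(0\le s\le1), \tag{7}$$
$$F(x_1)\le F(w)-\eta Q/2+\eta\ell e, \tag{8}$$
$$\int_0^1\|\nabla F(x_s)\|_0^2\,ds\le3\ell Q+4\ell^2e. \tag{9}$$

*Proof.* Since $\varphi$ is convex and $\ell$-smooth, cocoercivity and then monotonicity give
$$\|h(x_s)-h(w)\|^2\le\ell s\eta\langle z,h(w)-h(x_s)\rangle\le\ell\eta^2Q.$$
By smoothness of $g$ and (7),
$$F(x_1)-F(w)\le-\eta Q+\eta\sqrt{\ell eQ}+L_g\ell\eta^2Q/2.$$
Now $\sqrt{\ell eQ}\le Q/4+\ell e$ gives (8).

Wherever $h$ is differentiable, $0\preceq\nabla h\preceq\ell I$. Therefore
$$\|\nabla F(x)\|^2\le2\ell\,z^\top\nabla h(x)z+2\ell^2\|\nabla g(h(x))-z\|^2.$$
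Integrate over a translate of the segment $[w,x_1]$ on which (5) holds, and let the translation tend to zero. Lower semicontinuity and Fatou's lemma bound the left side of (9) by
$$2\ell Q+2\ell^2\int_0^1\|\nabla g(h(x_s))-z\|^2ds\le2\ell Q+4\ell^2e+4\ell^3L_g^2\eta^2Q.$$
The last term is at most $\ell Q$. ∎

The second lemma is the usual moving-average bound (cf. Ghadimi et al., 2020).

**Lemma 2.** *Let $0<\beta\le1$. Suppose $\|X_{t+1}\|\le\|(1-\beta)X_t+\beta N_t\|+R_t$, where $\mathbb E[N_t\mid X_t]=0$ and $\mathbb E\|N_t\|^2,\mathbb E\|X_0\|^2=O(1)$. Then*
$$\sum_{t<T}\mathbb E\|X_t\|^2=O\Big(\beta^{-1}+\beta T+\beta^{-2}\sum_{t<T-1}\mathbb ER_t^2\Big).$$

*Proof.* Young's inequality with weights $1+\beta$ and $1+1/\beta$ gives
$$\mathbb E\|X_{t+1}\|^2\le(1-\beta)\mathbb E\|X_t\|^2+2\beta^2\mathbb E\|N_t\|^2+2\mathbb ER_t^2/\beta.$$
Unroll this recursion and sum. ∎

*Proof of Theorem 4.* Let $Q_t,e_t$ be the quantities of Lemma 1 at $(w_t,z_t)$. Write $\mathcal Q=\sum_{t<T}\mathbb EQ_t$ and $\mathcal E=\sum_{t<T}\mathbb Ee_t$. By (8) and (9),
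$$\mathcal Q\le2\Delta/\eta+2\ell\mathcal E,\qquad \mathbb E\|\nabla F(\hat w)\|_0^2\le(3\ell\mathcal Q+4\ell^2\mathcal E)/T. \tag{10}$$
Put $y_t=h(w_t)$ and $a_t=\|u_t-y_t\|$.

(a) Let $b_t=|\theta_t-\theta^*(y_t)|$, and note that
$$\theta^*(y_t)=\Pi_\Omega[(1-\beta)\theta^*(y_t)+\beta g_2(y_t)/\lambda].$$
The updates, the Lipschitz conditions and nonexpansiveness of $\Pi_\Omega$ show that Lemma 2 applies to the following three sequences. In each case $N_t$ is the fresh sampling error.

| $X_t$ | $R_t$, up to a constant |
|---|---|
| $u_t-y_t$ | $\lVert y_{t+1}-y_t\rVert$ |
| $\theta_t-\theta^*(y_t)$ | $\lVert y_{t+1}-y_t\rVert+\beta a_t$ |
| $z_t-\nabla g(y_t)$ | $\lVert y_{t+1}-y_t\rVert+\beta a_{t+1}+\beta b_{t+1}$ |

Apply the lemma in this order and use (7). This gives
$$\mathcal E=O(\beta^{-1}+\beta T+\eta^2\beta^{-2}\mathcal Q)=O(\sqrt T+c^2\mathcal Q),$$
with an implicit constant independent of $c$. For small $c$, (10) yields $\mathcal Q+\mathcal E=O(\sqrt T)$, which proves (a).

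(b) Cocoercivity now holds for each sample. Averaging it gives
$$\mathbb E\|h(w_{t+1};\xi_{t+1})-h(w_t;\xi_{t+1})\|^2\le\ell\eta^2\mathbb EQ_t.$$
Let $b_t=\|m_t-\Xi(u_t)\|$. In (6), each new error is $1-\beta$ times the old one plus a conditionally centered term. Hence
$$\begin{aligned}\mathbb Ea_{t+1}^2&\le(1-\beta)\mathbb Ea_t^2+O(\beta^2+\eta^2\mathbb EQ_t),\\ \mathbb Eb_{t+1}^2&\le(1-\beta)\mathbb Eb_t^2+O(\beta^2+\mathbb E\|u_{t+1}-u_t\|^2).\end{aligned}$$
The increment
$$u_{t+1}-u_t=h(w_{t+1};\xi_{t+1})-h(w_t;\xi_{t+1})+\beta\big(h(w_t;\xi_{t+1})-u_t\big)$$
has second moment $O(\eta^2\mathbb EQ_t+\beta^2+\beta^2\mathbb Ea_t^2)$. Also $\mathbb E(a_0^2+b_0^2)=O(T^{-1/3})$, and $e_t=O(a_t^2+b_t^2)$ by (4). Summing gives $\mathcal E=O(T^{1/3}+c^2\mathcal Q)$, and (10) finishes the proof. ∎

## C PROOF OF THEOREM 2

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and $0<\delta\le\epsilon\le1$. With*
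$$n=\lceil\epsilon^{-2}\rceil,\qquad M=\lceil\delta^{2\nu-2}\epsilon^{-2}\rceil,\qquad K=2\lceil(\delta\epsilon)^{-1}\rceil,$$
*Algorithm 2 uses $O(\delta^{2\nu-3}\epsilon^{-3})$ samples and satisfies $\mathbb E\|\nabla F(\hat w)\|_\delta^2=O(\epsilon^2)$. With exact oracles, a deterministic version achieves the same guarantee with $O(\delta^{-1}\epsilon^{-2})$ evaluations.*

Shrinking both $\delta$ and $\epsilon$ by a constant factor turns $O(\epsilon^2)$ into $\epsilon^2$. The proof uses the potential
$$P(w,v)=F(w)-\langle v,h(w)\rangle+S_v(w).$$

**Lemma 3.** *Let $\|v\|,\|v'\|\le G$, and suppose $\|\nabla g(h(x))-v\|\le e$ whenever $\|x-w\|\le\delta$. For $\|x-w\|\le r$:*

*(a) $\operatorname{dist}(\nabla S_v(x),\partial_\delta F(w))\le\ell e$.*

*(b) $P(x,v)-P(w,v)\le S_v(x)-S_v(w)+\ell re$.*

*(c) $|P(x,v')-P(x,v)|\le\ell r\|v'-v\|$ and $|P(x,v)-F(x)|\le\ell rG/2$.*

*Proof.* (a) By (5), for almost every $x$,
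$$\nabla S_v(x)=\int_0^1\nabla h(x-s\rho v)v\,ds.$$
The segment lies within $2\delta/3$ of $w$. By symmetry of $\nabla h$, the integrand is within $\ell e$ of $\nabla F(x-s\rho v)\in\partial_\delta F(w)$. Convexity proves the claim for these $x$, and continuity of $\nabla S_v$ extends it to all $x$.

(b) Along $[w,x]$, the derivative of $F-\langle v,h\rangle$ is the inner product of $\nabla g(h)-v$ with the derivative of $h$. Its integral is at most $\ell re$.

(c) We have $\nabla_vP(x,v)=h(x-\rho v)-h(x)$, whose norm is at most $\ell\rho\|v\|\le\ell r$. Integrate from $v$ to $v'$, and from $0$ to $v$, using $P(x,0)=F(x)$. ∎

*Proof of Theorem 5.* Call a random variable *small* if its second moment is $O(\epsilon^2)$, uniformly over episodes. Averages of small variables are small. In episode $k$, Lemma 3 applies with
$$e_k=\|v_k-\nabla g(h(w_k))\|+L_g\ell\delta.$$
This is small by (4), the choice of $n$, and $\delta\le\epsilon$.

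Write $S=S_{v_k}$. Given the past and $p_i$, the vector $q_i$ has mean $\nabla S(p_i)$. By (2), its second moment is at most
$$V^2:=\ell^2G^2+4\sigma^2G^{2\nu}\rho^{2\nu-2}=O(M\epsilon^2).$$
Lemma 3(a) and convexity give
$$\|\nabla F(w_k)\|_\delta\le\|\bar q_k\|+X_k,\qquad X_k=\ell e_k+\Big\|\frac1M\sum_i(q_i-\nabla S(p_i))\Big\|. \tag{11}$$
The sum is a martingale, so $X_k$ is small.

Next, let $H_i=(\sum_{j\le i}\|q_j\|^2)^{1/2}$. Summing the projection inequalities for the nonincreasing step sizes $D/H_i$ gives, for all $\|d\|\le D$,
$$\sum_i\langle q_i,d_i-d\rangle\le\frac{(2D)^2H_M}{2D}+\frac D2\sum_i\frac{\|q_i\|^2}{H_i}\le3DH_M.$$
Since $p_i$ is uniform on its segment, $\langle q_i,d_i\rangle$ has conditional mean $S(x_i)-S(x_{i-1})$. Thus
$$Z=S(x_M)-S(x_0)-\sum_i\langle q_i,d_i\rangle$$
is a martingale sum with $\mathbb EZ^2\le MD^2V^2$. Taking $d=-D\bar q_k/\|\bar q_k\|$, we get
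$$S(w_{k+1})-S(w_k)\le-r\|\bar q_k\|+rY_k,\qquad Y_k=\frac{3H_M+|Z|/D}{M}. \tag{12}$$
The variable $Y_k$ is small.

Set $v_K=v_{K-1}$ and $e_K=0$. Then $\|v_{k+1}-v_k\|\le e_k+e_{k+1}$ for all $k<K$. Lemma 3(b,c) and (12) give
$$r\|\bar q_k\|\le P(w_k,v_k)-P(w_{k+1},v_{k+1})+r(Y_k+2\ell e_k+\ell e_{k+1}).$$
The potential differences sum to at most $\Delta+\ell rG$, and $Kr\ge2/(3\epsilon)$. Hence $K^{-1}\sum_k\|\bar q_k\|$ is small.

The selected $\|\bar q_k\|$ is at most twice this average. Each index is selected with conditional probability at most $2/K$, so the selected $X_k$ is also small. Now (11) proves the stochastic claim.

With exact oracles, take $v_k=\nabla g(h(w_k))$, $p_i=x_{i-1}$ and $d_i=-Dq_i/\|q_i\|$. Since $S$ is $(2\ell/\rho)$-smooth, each step decreases it by at least $D\|q_i\|-\ell D^2/\rho$. Thus (12) holds with $Y_k=\ell G/M$. Choose $M=\lceil1/\epsilon\rceil$ and return the $w_k$ with smallest $\|\bar q_k\|$. The remaining argument is unchanged. ∎

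## D PROOF OF THEOREM 3

**Theorem 6.** *Fix $\nu\in[0,1]$ and $a\ge1$, and suppose $\alpha C>1$. There is $c>0$ such that the following holds for sufficiently small $\epsilon$ and $\epsilon^a\le\delta\le1$. For every randomized algorithm using at most $c\,\delta^{2\nu-3}\epsilon^{-3}$ inner samples, some instance satisfying Assumptions 1 and 2 has*
$$\mathbb E\|\nabla F(\hat w)\|_\delta^2>\epsilon^2.$$
*The sample losses are infinitely differentiable, and the bound holds even if all their derivatives are returned at the query points. For $\nu=1$, the sampled Jacobians of $h$ also have variance at most $\sigma^2$.*

### D.1 A CHAIN INDEXED BY A TREE

Fix an integer $J\ge2a+2$, on which constants may depend. Let $\Gamma$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For an integer $B\ge2$ and a constant $A\ge9$, define
$$s_0=1,\qquad s_j=A^jB^{j-1}\quad(1\le j\le J),\qquad \chi_j(t)=\int_0^t\Gamma(7-|t'|/s_j)\,dt'.$$
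Thus $|\chi_j|\le7s_j$. Also $\chi_j(t)=t$ for $|t|\le6s_j$, and $\chi_j'(t)=0$ for $|t|\ge7s_j$.

Take the complete ordered $B$-ary tree of depth $J$. Number its non-root nodes $1,\dots,K$ in post-order, so $K\ge B^J$. Node $q$ has a coordinate $y_q$ and a height $j(q)$, with leaves at height $1$. Write $\mathrm{pa}(q)$ for its parent, $\mathrm{sib}(q)$ for its earlier siblings, and $\mathrm{ch}(q)$ for its children.

For a set $Q$ of siblings of height $j$, put
$$U_Q(y)=\Gamma\Big(1-\sum_{r\in Q}\Gamma(4-|y_r|/s_j)^2\Big).$$
This equals $1$ if all $|y_r|\ge4s_j$ or $Q$ is empty. It equals $0$ if some $|y_r|\le3s_j$. Define
$$W_{\rm root}=1,\qquad W_q=W_{\mathrm{pa}(q)}\,U_{\mathrm{sib}(q)}\,\Gamma(2-|y_q|/s_{j(q)}).$$
We call $U_Q$ and $W_q$ *gates*. Finally, let
$$f_0=-\sum_qW_qU_{\mathrm{ch}(q)}\chi_0(y_q),\qquad f_i=\sum_{q:\,j(q)\ge i}W_{\mathrm{pa}(q)}(\chi_{i-1}-\chi_i)(y_q)\quad(1\le i\le J).$$
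Their sum is
$$f=f_0+\sum_qW_{\mathrm{pa}(q)}(\chi_0-\chi_{j(q)})(y_q). \tag{13}$$

**Lemma 4.** *For a sufficiently large constant $A$, the following hold uniformly in $B$.*

*(a) For $0\le k\le3$ and $i\ge1$, we have $\|\nabla^kf_0\|=O(1)$, $\|\nabla^kf_i\|=O(B^2s_{i-1}^{1-k})$ and $|f_i|=O(B^J)$. Also $\partial_qf(y)=0$ if $|y_q|\ge7s_J$.*

*(b) On the set where $|y_q|<1$ for all $q>k$, the functions $f_1,\dots,f_J$ depend only on $y_1,\dots,y_k$, and $f_0$ depends only on $y_1,\dots,y_{k+1}$.*

*(c) If $|y_K^0|<1$, there is a node $q$ such that $\partial_qf(y)\le-1/2$ whenever $\|y-y^0\|_\infty\le1$.*

*Proof.* (a) Derivatives of $U_Q$ vanish unless the sum of squares in its definition is at most $1$. There, the gradient of that sum has norm $O(1/s_j)$. Its higher derivatives are diagonal, with entries $O(s_j^{-k})$. Hence
$$\|\nabla^kU_Q\|=O(s_j^{-k}),\qquad\|\nabla^kW_q\|=O(s_{j(q)}^{-k}).$$
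The partial derivative of any gate in $y_r$ is $O(1/s_{j(r)})$. These constants do not depend on $A$ or $B$.

Two distinct nodes of equal height lie in the subtrees of two siblings $r<r'$. The first node's $W$ vanishes when $|y_r|\ge2s_{j(r)}$, and the second's vanishes when $|y_r|\le3s_{j(r)}$. So near any point, at most one $W_q$ per height is nonzero. At most $J$ terms of $f_0$ are therefore locally nonzero, and at most $JB$ terms of each $f_i$ or of the sum in (13).

Each term of $f_0$ has bounded derivatives. Each term of $f_i$ has size $O(s_i)$ and $k$-th derivative $O(Bs_{i-1}^{1-k})$, since $s_i\le ABs_{i-1}$. This proves the bounds. Every factor is constant in $y_q$ once $|y_q|\ge7s_J$.

(b) Gates are constant in $y_q$ on $(-1,1)$, and $\chi_{i-1}-\chi_i$ vanishes there. This handles $i\ge1$.

The predecessor $q-1$ of a node $q\ge2$ is either its last child, or an earlier sibling of $q$ or of an ancestor. Hence $W_qU_{\mathrm{ch}(q)}=0$ when $|y_{q-1}|<1$. This removes every term of $f_0$ with $q\ge k+2$.

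(c) Call $r$ *finished* if $|y_r^0|\ge5s_{j(r)}$. Node $K$ is an unfinished child of the root. Start at the root's first unfinished child. At a node $q$, stop if $|y_q^0|\ge8$ or all its children are finished. Otherwise move to its first unfinished child. This process stops, at the latest at a leaf.

Let $q$ be the final node, and let $\|y-y^0\|_\infty\le1$. Then $W_{\mathrm{pa}(q)}=1$ and $\chi'_{j(q)}(y_q)=1$. If $|y_q^0|\ge8$, then $\chi_0'(y_q)=0$. Otherwise $W_qU_{\mathrm{ch}(q)}=1$. In both cases, differentiating only the $\chi$ factors in (13), including those in $f_0$, contributes exactly $-1$ to $\partial_qf$.

Differentiating the gates of $f_0$ contributes $O(1/A)$. A gate $W_{\mathrm{pa}(r)}$ involves $y_q$ only if $j(r)<j(q)$, which requires $j(q)\ge2$. These gates contribute
$$O(Bs_{j(q)-1}/s_{j(q)})=O(1/A).$$
A large $A$ makes the total gate contribution at most $1/2$. ∎

### D.2 REALIZING THE CHAIN AS A PARTIAL DERIVATIVE

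Choose unit vectors $\omega_1,\dots,\omega_K\in\mathbb R^d$. For $x=(x_1,\dots,x_K)\in(\mathbb R^d)^K$, put $y_q=\langle\omega_q,x_q\rangle$. With one more variable $\tau\in\mathbb R$ and a radius $R\ge1$, let
$$\kappa(x)=\Gamma(3-\|x\|/R),\qquad\Lambda=\sqrt{R^2+\|x\|^2+\tau^2}.$$
Let $\pi(0)=\pi'(0)=0$ and $\pi''(\tau)=\Gamma(\tau)-\Gamma(-\tau)$. Define
$$\psi_0=\kappa(x)\chi_0(\tau)f_0(y),\qquad \psi=\psi_0+\kappa(x)\sum_{i=1}^J\chi_{i-1}(\tau)f_i(y)+\frac{\tau\Lambda}4+A'B^2\pi(\tau),$$
and set $\bar F=\partial_\tau\psi$.

**Lemma 5.** *For a sufficiently large constant $A'$, and $R$ sufficiently large in terms of $B$:*

*(a) $\|\nabla\psi_0\|,\|\nabla^2\psi_0\|=O(1)$ and $\|\nabla^2\psi\|,\|\nabla^3\psi\|=O(B^2)$.*

*(b) $\bar F(0)-\inf\bar F=O(B^J)$.*

*(c) If $\|x^0\|>R$ or $|y_K^0|<1$, then $\operatorname{dist}(0,\partial_1\bar F(x^0,\tau^0))\ge1/8$.*

*Proof.* (a) The map $x\mapsto y$ is linear with norm $1$. By Lemma 4(a), the $k$-th derivative of $\chi_{i-1}(\tau)f_i(y)$ is $O(B^2s_{i-1}^{2-k})$. Terms containing derivatives of $\kappa$ tend uniformly to zero as $R\to\infty$. The second and third derivatives of $\tau\Lambda$ and $\pi$ are $O(1)$. The bounds on $\psi_0$ follow in the same way.

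(b) The terms of $\bar F$ containing an $f_i$ are $O(B^J)$. The remainder is $\frac14(\Lambda+\tau^2/\Lambda)+A'B^2\pi'(\tau)$, which is minimized at the origin.

(c) It suffices to find one unit direction in which the derivative of $\bar F$ is at least $1/8$ throughout the unit ball around $(x^0,\tau^0)$.

If $|\tau^0|\ge2$, use the $\tau$ direction with the sign of $\tau^0$. The derivative is at least $A'B^2-O(B^2)\ge1$ for large $A'$.

Otherwise $|\tau|\le3$ on the ball, so every $\chi_i'(\tau)=1$ and
$$\nabla_x\bar F=\nabla_x(\kappa f)+\frac14\Big(1-\frac{\tau^2}{\Lambda^2}\Big)\frac x\Lambda. \tag{14}$$
If $\|x^0\|\le R$, then $\kappa=1$ on the ball. Use $-\omega_q$ in block $q$, with $q$ from Lemma 4(c). The derivative is at least $1/2-1/4$.

If $\|x^0\|>R$, use $x^0/\|x^0\|$. The second term of (14) contributes at least $1/(4\sqrt2)-o(1)$ as $R\to\infty$. The first contributes, in absolute value, at most
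$$O(|f|/R)+R^{-1}\sum_q|\partial_qf(y)|\,|y_q^0|.$$
This tends uniformly to zero, because $\partial_qf(y)\ne0$ implies $|y_q^0|\le7s_J+1$. ∎

### D.3 THE SAMPLE BOUND

*Proof of Theorem 6.* **The instance.** Take $B=\lfloor c_0(\delta\epsilon)^{-1/J}\rfloor$ for a small constant $c_0$, and set
$$\varphi(w)=16\epsilon\delta^2\psi(w/\delta),\qquad\varphi_0(w)=16\epsilon\delta^2\psi_0(w/\delta),\qquad L_{\rm AVG}(w)=\frac{\|w\|^2/2-\varphi(w)}\alpha.$$
Let $g_1(u)$ be the last coordinate of $u$, and let $g_2=0$. Both are noiseless. Then $h=\nabla\varphi$, and $F(w)=16\epsilon\delta\bar F(w/\delta)$ up to an additive constant. Start at $w_0=0$.

Since $J\ge2a+2$, we have $\epsilon B^2\le c_0^2$. By Lemma 5, a small $c_0$ ensures $\|\nabla^2\varphi\|\le\alpha C-1$, so $L_{\rm AVG}$ is $C$-smooth. It also ensures that the gap $O(\epsilon\delta B^J)$ is at most $\Delta$. For small $\epsilon$, we have $B\ge2$ and $K=\Omega(1/(\delta\epsilon))$.

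**The samples.** A sample replaces $\varphi$ by $\varphi+(\xi/p-1)\varphi_0$, where $\xi\sim\mathrm{Bernoulli}(p)$. Lemma 5(a) gives $\|\nabla\varphi_0\|=O(\epsilon\delta)$ and $\|\nabla^2\varphi_0\|=O(\epsilon)$. Consequently,
$$\|\nabla\varphi_0(w)-\nabla\varphi_0(w')\|^2=O\big(\epsilon^2\min\{\delta,\|w-w'\|\}^2\big)=O\big(\epsilon^2\delta^{2-2\nu}\|w-w'\|^{2\nu}\big).$$
Since $\mathbb E(\xi/p-1)^2\le1/p$, all the required variance bounds hold with $p=C_1\epsilon^2\delta^{2-2\nu}$ for a large constant $C_1$. For small $\epsilon$, $p\le1$.

**Discovery of directions.** Suppose the algorithm draws $N\le K/(4p)$ samples. Choose the $\omega_q$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Write each point as $w=\delta(x,\tau)$, and let $k_n=\xi_1+\dots+\xi_n$.

Consider a modified run in which sample $n$ is answered with $\omega_q$ replaced by zero for every $q>k_n$. Regard the output as query $N+1$. Condition on all the $\xi_n$ and on the algorithm's randomness. In this run, the points of query $n$ are independent of $\omega_q$ for $q>k_{n-1}$. For each such point and $q$, Chebyshev's inequality gives
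$$\Pr\big(\|x\|\le3R,\ |\langle\omega_q,x_q\rangle|\ge1\big)\le9R^2/d.$$
For large $d$, none of these events occurs, with probability at least $3/4$.

In that case the modified and true sample functions agree near every query point. If $\|x\|>3R$, this holds because $\kappa$ vanishes nearby. Otherwise it follows from Lemma 4(b): a sample with $\xi_n=0$ does not contain $f_0$, and a sample with $\xi_n=1$ has $k_n=k_{n-1}+1$. By induction, the two runs coincide.

Markov's inequality gives $\Pr(k_N\ge K)\le1/4$. Hence, with probability at least $1/2$, the true output has $\|x\|>3R$ or $|y_K|<1$. Lemma 5(c) then gives $\|\nabla F(\hat w)\|_\delta\ge2\epsilon$. Some fixed choice of the $\omega_q$ therefore has $\mathbb E\|\nabla F(\hat w)\|_\delta^2\ge2\epsilon^2$. Finally, $K/(4p)=\Omega(\delta^{2\nu-3}\epsilon^{-3})$. ∎

## E PROOF OF COROLLARY 1

If $\nabla^2L_{\rm AVG}$ is $\gamma$-Hölder, then $\nabla F=\nabla h\,\nabla g(h)$ varies by $O(\delta^\gamma)$ on balls of radius $\delta\le1$. Thus
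$$\|\nabla F(w)\|\le\|\nabla F(w)\|_\delta+O(\delta^\gamma).$$
Theorem 5 with $\delta=\epsilon^{1/\gamma}$ gives the upper bound, after rescaling $\epsilon$ by a constant.

For the lower bound, fix $\gamma'>\gamma$ and take $\delta=\epsilon^{1/\gamma'}$ in Theorem 6. By Lemma 5(a), $\nabla^2\varphi$ has size $O(\epsilon B^2)$ and Lipschitz constant $O(\epsilon B^2/\delta)$. Its $\gamma$-Hölder constant is therefore
$$O(\epsilon B^2\delta^{-\gamma})=O\big(\epsilon^{\,1-\gamma/\gamma'-2(1+1/\gamma')/J}\big).$$
For a sufficiently large fixed $J$, this tends to zero with $\epsilon$, so the hard instance satisfies the Hölder condition. Since $\|\nabla F\|\ge\|\nabla F\|_\delta$, it requires $\Omega(\epsilon^{-3-(3-2\nu)/\gamma'})$ samples. Letting $\gamma'\downarrow\gamma$ excludes every smaller exponent.

Without the Hölder condition, Theorem 6 with $\delta=\epsilon^a$ gives $\Omega(\epsilon^{-3-a(3-2\nu)})$ for every $a\ge1$. This excludes every finite exponent. ∎
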